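\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bm}{\mathbf m}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bth}{\boldsymbol\theta}
\newcommand{\mbar}{\bar{\mathbf m}}
\newcommand{\mhat}{\hat{\mathbf m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Logarithmic Law for Over-the-Air Aggregation in General Norms Under Power-Limited Byzantine Attacks}
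\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks which robustness guarantees of federated learning survive over-the-air computation. Over separate links, the geometric median limits Byzantine clients in any norm, including the norms that control a model's worst-case prediction. A power constraint limits them only in the Euclidean norm, and the conversion can cost a factor $\sqrt p$ for a model with $p$ parameters. We consider a channel with equal gains and low noise, on which a small constant fraction of the clients are omniscient attackers who have the same average power as the others and may transmit in every time slot. Suppose that the honest updates lie within a known distance $\delta$ of their mean, whose norm is at most $\delta\,\mathrm{poly}(p)$. We show that $O(\log p)$ slots with feedback recover the mean to within $O(\delta\log p)$ in any prescribed norm, whatever the number of clients. For the maximum and spectral norms and sufficiently many clients, both logarithms are necessary for every protocol, analog or digital. For these norms we also find the dependence on the fraction of attackers up to constants. The error law extends to the training of smooth models with exact local gradients over polynomially many rounds.
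\end{abstract}

\section{Introduction}

In federated learning (FL), a central server (CS) trains a model by repeatedly averaging updates that clients compute from their own data \cite{mcmahan}. On a wireless uplink the channel can form this average, since simultaneous transmissions add up at the receiver. Over-the-air FL (OTA-FL) thus needs one time slot per round, however many clients take part. In exchange, the CS never sees an individual update.

This makes it hard to resist Byzantine clients, who may send anything. Krum \cite{blanchard}, the coordinate-wise median \cite{yin} and the geometric median \cite{minsker} all compare individual updates. Sifaou and Li \cite{sifaou,sifaou2} restore such comparisons by giving each of $G$ random groups its own slot and taking the geometric median of the group averages. Their scheme tolerates fewer than $G/2$ attackers of any power, provided that each stays in its own slot. Other proposals run Weiszfeld's iteration over the air \cite{huang}, let honest clients transmit at full power \cite{fan}, or cluster clients by trust \cite{yao}. The guarantees in these works are Euclidean.

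A Euclidean guarantee says little about a targeted attack, which can put its whole perturbation on one coordinate \cite{elmhamdi} or on one backdoor input \cite{ma}. Excluding such attacks requires an error bound in another norm, and so do matrix optimizers such as Muon \cite{muon}. Over separate links this causes no difficulty, because the lemma on the geometric median behind \cite{sifaou} holds in every normed space. Over the air, however, an attacker who ignores the schedule reaches all the groups at once. Only its transmit power then restrains it, and power is a Euclidean quantity. Passing from the Euclidean norm to a given norm costs the Banach--Mazur distance $d$ between them, which is $\sqrt p$ for the maximum norm on $\R^p$.

In this work, we show that feedback reduces this loss from $d$ to $\log d$, and that in general it cannot be reduced further. Let $B$ of the $N$ clients be omniscient attackers with the same power limit as the others, and put $\eps=B/(N-B)$. Let the honest updates be within $\delta$ of their mean, let the mean have norm at most $K$, and suppose that $\delta$ and $K$ are known. The governing quantity is
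\begin{equation}
\Lambda(\eps,d)=\sum_{k\ge1}\min\{1,\eps^k d\}.
\label{eq:Lambda}
\end{equation}
For $\eps\le1/2$, it has order $\eps d$ if $\eps d\le1$ and order $\log d/\log(1/\eps)$ otherwise. With equal gains and negligible noise, we give a protocol for every norm that has error $O(\delta\Lambda)$ and uses $O(1+\log(dK/\delta)/\log(1/\eps))$ slots. It covers every $B<N/2$ under a peak power limit, and $\eps\le1/10$ under an average power limit.

The converse results assume the average limit, $64\sqrt N\le B\le N/3$, and that $K$ is at least a large multiple of $\delta\log p$. In the maximum and spectral norms, no number of slots improves the order of the error, and reaching that order takes $\Omega(\log d/\log(1/\eps))$ slots. In every fixed norm, the optimal error has order $\eps d\delta$ once $\eps$ is small enough, against $O(\eps\delta)$ over separate links. Finally, we give upper and lower bounds for a whole training run.

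Several earlier ideas enter the proofs. A slot resembles a vector-valued statistical query \cite{kearns}. With polynomially many queries of tolerance $\eps$, Feldman, Guzm\'an and Vempala \cite{fgv} estimate means to within $O(\eps\sqrt p)$ in every norm, and Li et al.\ \cite{lnrw} show that reduction to the Euclidean case is optimal for the spectral norm. Their data lie in a known unit ball, so the logarithmic regime does not arise. We borrow from this literature the attack that answers with prior expectations and the ensembles with biased signs. Naor's average John theorem \cite{naor} also replaces a power of the dimension by a logarithm, in metric embeddings, and a related estimate is used for nearest neighbor search in \cite{annrw}. We do not use that theorem, but one of our hard ensembles is its extremal example, an expander placed in $\ell_\infty$. Our iteration extends centered clipping \cite{khj} to general norms, with radii that shrink as in \cite{sk,lv}. Backtracking is a standard device of interactive coding \cite{schulman}.

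Section~\ref{sec:model} describes the channel and the attackers, and Section~\ref{sec:approach} presents the protocols. Section~\ref{sec:analysis} states the guarantees and their converses, Section~\ref{sec:num} evaluates the guarantees, and Section~\ref{sec:concl} concludes.

\section{System Model}
\label{sec:model}

The honest clients form a set $\cH$ of size $M=N-B$, where $1\le B<N/2$. Client $n\in\cH$ has a loss $f_n$ on $\R^p$, and the objective is $f=\frac1M\sum_{n\in\cH}f_n$. In a training round, the client computes an update $\bm_n\in\R^p$, and the CS seeks an estimate $\mhat$ of
\[
\mbar=\frac1M\sum_{n\in\cH}\bm_n .
\]
The error is measured in a prescribed norm $\|\cdot\|$. For a linear model whose inputs range over a bounded spanning set $\mathcal A$, the norm $\|\bv\|=\sup_{\bu\in\mathcal A}|\langle\bu,\bv\rangle|$ is the largest change that $\bv$ makes to any prediction. Every norm is of this form.

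We write $|\cdot|$ for the Euclidean norm. The Banach--Mazur distance $d$ is the least number such that, after an invertible linear precoding of the updates,
\begin{equation}
\|\bv\|\le|\bv|\le d\|\bv\|\quad\text{for all }\bv .
\label{eq:john}
\end{equation}
We assume that this precoding has been applied. John's theorem gives $d\le\sqrt p$. The maximum norm has $d=\sqrt p$, and the spectral norm on $k\times k$ matrices has $d=\sqrt k$. Logarithms are natural unless a base is shown.

\subsection{Over-the-air aggregation}

A round has $T$ slots. Before each of them, the CS may broadcast any message over an error-free downlink. We assume that fading has been compensated, so that all clients have unit gain. In slot $t$, client $n$ transmits $\sqrt P\bx_{t,n}$. After division by $M\sqrt P$, the CS has
\begin{equation}
\by_t=\frac1M\sum_{n\in\cH}\bx_{t,n}+\bxi_t,\qquad \bxi_t=\ba_t+\bz_t,
\label{eq:channel}
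\end{equation}
where $\ba_t=\frac1M\sum_{n\notin\cH}\bx_{t,n}$ and the noise $\bz_t$ has independent $\mathcal N(0,\sigma^2/(M^2P))$ entries. A client is \emph{peak-limited} if $|\bx_{t,n}|\le1$ in every slot. It is \emph{average-limited} if $\sum_{t\le T}|\bx_{t,n}|^2\le T$.

A \emph{protocol} fixes $T$ and the slot lengths, which are arbitrary. It specifies each honest signal as a measurable function of the client's update, the earlier broadcasts and random coins. It specifies the broadcasts and $\mhat$ as measurable functions of the signals received so far and the coins. Honest clients must be average-limited for all updates, broadcasts and coins. This definition includes grouping, time division and digital coding.

\subsection{Byzantine attacks}

The attackers collude and may transmit in every slot. They know the protocol, the updates, the broadcasts and the coins used so far, and hence the current honest signals. They need not know the channel noise. With $\eps=B/M$, peak-limited attackers can produce exactly the sequences with $|\ba_t|\le\eps$. Average-limited attackers can produce exactly those with
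\begin{equation}
\sum_{t\le T}|\ba_t|^2\le\eps^2T .
\label{eq:budget}
\end{equation}
The latter can save energy and overpower all the honest clients in a few slots. Neither model contains that of \cite{sifaou}, where attackers have unlimited power but respect the schedule.

\section{Proposed Approach}
\label{sec:approach}

For $\rho\ge0$, define
\begin{equation}
D_\rho(\bv)=\min_{|\be|\le\rho}\|\bv-\be\| .
\label{eq:D}
\end{equation}
Thus $D_s(\bv)\le r$ means that $\bv$ is the sum of a vector of Euclidean length at most $s$ and a vector of norm at most $r$. The function $D_\rho$ is $1$-Lipschitz with respect to $\|\cdot\|$.

In a \emph{refinement}, the CS broadcasts an estimate $\bc$ and a radius $\rho$. Client $n$ computes
\begin{equation}
\be_n\in\arg\min_{|\be|\le\rho}\|\bm_n-\bc-\be\|
\label{eq:precode}
\end{equation}
and transmits $\be_n/\rho$. The CS receives $\by$ and moves to $\bc+\rho\by$. In the Euclidean norm, \eqref{eq:precode} is clipping. In the maximum norm, it is soft thresholding at the lowest level that meets the power limit. In the spectral norm, it is the same operation on the singular values.

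A refinement shrinks the Euclidean part of the error by the disturbance level and adds at most $\delta$ to the other part. About $\log d$ refinements therefore remove the factor $d$ in \eqref{eq:john}.

The radii follow a \emph{schedule} with parameters $(\gamma,\delta)$, where $\gamma\in(0,1)$ bounds the disturbance. Let
\[
k_0=1+\Big\lceil\frac{\log(K/\delta)}{\log(1/\gamma)}\Big\rceil,\quad
\ell=\Big\lfloor\frac{\log d}{\log(1/\gamma)}\Big\rfloor,\quad J=k_0+\ell .
\]
Starting from $s_0=dK$ and $r_0=0$, set $s_k=\gamma\rho_k$ and
\begin{equation}
(\rho_k,r_k)=\begin{cases}
(s_{k-1}+d\delta,\ 0), & 1\le k\le k_0,\\
(s_{k-1},\ r_{k-1}+\delta), & k_0<k\le J .
\end{cases}
\label{eq:schedule}
\end{equation}
Algorithm~\ref{alg:peak} performs these $J$ refinements in order.

\begin{algorithm}
\caption{Peak-limited attackers}
\label{alg:peak}
\KwIn{The schedule with parameters $(\gamma,\delta)$}
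$\bc_0\gets\mathbf 0$\;
\For{$k=1,\dots,J$}{
The CS broadcasts $\bc_{k-1}$ and $\rho_k$\;
Client $n$ transmits $\be_n/\rho_k$, using \eqref{eq:precode}\;
$\bc_k\gets\bc_{k-1}+\rho_k\by_k$\;}
\KwOut{$\mhat=\bc_J$}
\end{algorithm}

Average-limited attackers can ruin one refinement and with it all the later ones. Algorithm~\ref{alg:avg} therefore keeps its estimates on a stack, and the clients use one extra channel symbol to vote on the top entry.

\begin{algorithm}
\caption{Average-limited attackers}
\label{alg:avg}
\KwIn{The schedule with parameters $(5\gamma,3\delta)$}
Start with the stack $(\bc_0)$, $\bc_0=\mathbf 0$, and an empty list\;
\For{$t=1,\dots,T=2J$}{
With stack $(\bc_0,\dots,\bc_{k-1})$, the CS broadcasts $k$ and $\bc=\bc_{k-1}$\;
Client $n$ sets $v_n=1$ if $D_{s_{k-1}}(\bm_n-\bc)\le r_{k-1}+\delta$, and $v_n=-1$ otherwise\;
It transmits $(\be_n/\rho_k,v_n)/\sqrt2$, using \eqref{eq:precode} with $\rho=\rho_k$\;
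The CS writes what it receives as $(\by,v)/\sqrt2$\;
\eIf{$v>0$}{Push $\bc+\rho_k\by$ if $k<J$, and append it to the list if $k=J$\;}{Pop the top entry if $k>1$\;}}
\KwOut{A geometric median $\mhat$ of the list in $\|\cdot\|$, or $\mathbf 0$ if the list is empty}
\end{algorithm}

\section{Error and Convergence Analysis}
\label{sec:analysis}

We first study a single round and then a whole training run.

\begin{assumption}
\label{as:1}
There are known numbers $\delta>0$, $K\ge3\delta$ and $\gamma<1$ with the following properties.
\begin{itemize}
\item[(i)] Bounded variation: $\|\bm_n-\mbar\|\le\delta$ for all $n\in\cH$.
\item[(ii)] Bounded mean: $\|\mbar\|\le K$.
\item[(iii)] Bounded noise: $\eps+|\bz_t|\le\gamma$ in every slot.
\end{itemize}
\end{assumption}

Items (i) and (ii) correspond to the bounds on the outer variation and on the gradients in \cite{sifaou}. Item (iii) holds with $\gamma=\eps$ when $\sigma=0$. For slots of length at most $p+1$, Gaussian concentration shows that it holds with probability at least $1-\beta$ if
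\[
\gamma\ge\eps+\frac{\sigma}{M\sqrt P}\Big(\sqrt{p+1}+\sqrt{2\log(T/\beta)}\Big).
\]
A larger noise can be reduced by repeating each slot and averaging, which preserves both bounds on $\ba_t$.

Over separate links, the error is at most $2\eps\delta/(1-\eps)$ in every norm. Indeed, the CS can return the mean of any $M$ reports that satisfy (i). At most $B$ of them differ from the honest ones, so $\|\mhat-\mbar\|\le\eps(2\delta+\|\mhat-\mbar\|)$.

\begin{theorem}
\label{thm:upper}
Let the norm be arbitrary and let Assumption~\ref{as:1} hold.
\begin{itemize}
\item[(i)] Against peak-limited attackers, Algorithm~\ref{alg:peak} uses at most $2+\frac{\log(dK/\delta)}{\log(1/\gamma)}$ slots of length $p$, and
\[
\|\mhat-\mbar\|\le2\delta\Lambda(\gamma,d).
\]
\item[(ii)] Against average-limited attackers, if $\gamma\le1/10$, Algorithm~\ref{alg:avg} uses at most $4+\frac{2\log(dK/\delta)}{\log(1/(5\gamma))}$ slots of length $p+1$, and
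\[
\|\mhat-\mbar\|\le20\delta\Lambda(5\gamma,d).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~A.
\end{IEEEproof}

Summing the series \eqref{eq:Lambda} gives
\begin{equation}
\Lambda(\gamma,d)=\ell+\frac{\gamma^{\ell+1}d}{1-\gamma},\qquad \gamma^{\ell+1}d<1 .
\label{eq:closed}
\end{equation}
This yields the two regimes described after \eqref{eq:Lambda}. In particular, changing $\gamma$ by a constant factor within $(0,1/2]$ changes $\Lambda$ by at most a constant factor. The error is thus $O(\delta\Lambda(\eps,d))$ when $\gamma=O(\eps)$ and $\gamma\le1/10$. The number of slots depends on $B$ only through the ratio $\eps$. The next theorem applies to all protocols.

\begin{theorem}
\label{thm:lower}
Let $64\sqrt N\le B\le N/3$, $p\ge2$, $\sigma\ge0$ and $K\ge3\delta$, and let the attackers be average-limited. In each of the following cases, for every protocol, there are updates satisfying Assumption~\ref{as:1}(i)--(ii) and an attack such that the stated inequality holds with probability at least $1/3$.
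\begin{itemize}
\item[(i)] For the maximum norm, $K\ge\delta\log p$ and any $T$,
\[
\|\mhat-\mbar\|\ge\delta\Lambda(\eps,\sqrt p)/104 .
\]
\item[(ii)] For the maximum norm and $T\le\frac12\log p$,
\[
\|\mhat-\mbar\|\ge\min\Big\{\frac K8,\ \frac{\eps\delta\,T\,p^{1/(2T)}}{1600}\Big\}.
\]
\item[(iii)] For an arbitrary norm, any $T$ and $\eps\le\eps_0$, where $\eps_0>0$ depends only on the norm,
\[
\|\mhat-\mbar\|\ge\eps d\delta/64 .
\]
\end{itemize}
Items (i) and (ii) also hold for the spectral norm on $k\times k$ matrices, with $k$ in place of $p$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~B.
\end{IEEEproof}

Item (i) matches the error in Theorem~\ref{thm:upper}(ii). For fixed $\eps$ and large $p$, it shows that the CS cannot guarantee an estimate as accurate as the update of any one honest client.

Item (ii) matches the number of slots. Suppose that a protocol has error at most $A\delta\log p/\log(1/\eps)$ with probability above $2/3$, for a constant $A$, and that $K$ exceeds eight times this error. Put $x=\log p/(2T)$. Either $x<1$, or item (ii) gives $e^x/x\le3200A/(\eps\log(1/\eps))$. In both cases $x=O(\log(1/\eps))$, that is,
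\[
T=\Omega\big(\log p/\log(1/\eps)\big).
\]
This holds for slots of any length, and Algorithm~\ref{alg:avg} attains it when $K/\delta$ is polynomial in $p$. With a single slot and large $K$, the error remains at least of order $\eps\sqrt p\,\delta$.

Item (iii) shows that the air matches separate links up to a constant factor, for all small $\eps$, only in norms that are within a constant factor of a Euclidean one.

We turn to training. Gradients are measured in $\|\cdot\|$ and parameters in the dual norm $\|\cdot\|_*$. Convexity is not required.

\begin{assumption}
\label{as:2}
The objective satisfies $f(\mathbf 0)-\inf f\le F$ and $\|f'(\bw)-f'(\bw')\|\le L\|\bw-\bw'\|_*$ for all $\bw,\bw'$. At every $\bw$, the exact gradients $\bm_n=f_n'(\bw)$ satisfy Assumption~\ref{as:1}(i)--(ii).
\end{assumption}

\begin{theorem}
\label{thm:train}
Let Assumption~\ref{as:2} hold. In (i) and (ii), let the norm be arbitrary and let Assumption~\ref{as:1}(iii) hold.
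\begin{itemize}
\item[(i)] Suppose that either case of Theorem~\ref{thm:upper} applies in each round, with error bound $E$. Then $R$ rounds give a point $\hat\bw$ with $\|f'(\hat\bw)\|\le3E+\sqrt{2LF/R}$.
\item[(ii)] Suppose that the attackers are average-limited only over the whole run, and that $\gamma\le1/60$. Then $R$ rounds of $O(\log(dK/\delta))$ slots each give a point with
\[
\|f'(\hat\bw)\|\le60\delta\Lambda(30\gamma,d)+6\delta\log_2R+2\sqrt{LF/R}.
\]
\item[(iii)] Consider the attackers of (ii) and the maximum norm. Let $64\sqrt N\le B\le N/3$, $p\ge2$, $K\ge2\delta\max\{3,\log p\}$ and $LF\ge pK^2$. For every training protocol of any length, there are losses and an attack such that $\|f'(\hat\bw)\|\ge\delta\Lambda(\eps,\sqrt p)/104$ with probability at least $1/3$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~C.
\end{IEEEproof}

In the setting of (iii), let $\eps\le\gamma\le1/60$ be fixed and let $LF/\delta^2$ be polynomial in $p$. Taking $R=\lceil LF/\delta^2\rceil$ in (ii) shows that the smallest gradient norm that can be guaranteed is $\Theta(\delta\log p)$.

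\section{Numerical Results}
\label{sec:num}

Table~\ref{tab} evaluates Theorem~\ref{thm:upper}(i) for the maximum norm. Its entries are worst-case bounds, and no simulation was run. We take $N=100$ and $B=9$ as in \cite{sifaou}, together with $\sigma=0$ and $K=10\delta$. The first dimension is that of logistic regression on MNIST. The column ``Euclidean'' is the limit $\eps d/(1-\eps)$ of $s_k/\delta$ when only the first phase of \eqref{eq:schedule} is run. Over separate links the bound is $0.22$ in every dimension. Theorem~\ref{thm:lower} concerns larger populations than this one.

\begin{table}[h]
\centering
\caption{Error bounds in units of $\delta$, peak-limited attackers}
\label{tab}
\begin{tabular}{rccc}
\hline
$p$ & Euclidean & Algorithm~\ref{alg:peak} & Slots of Algorithm~\ref{alg:peak}\\
\hline
$7850$ & $9.7$ & $3.9$ & $3$\\
$10^6$ & $110$ & $6.1$ & $4$\\
$10^9$ & $3471$ & $8.7$ & $6$\\
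\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

Against a small fraction of power-limited attackers, robust aggregation in any norm can be done over the air with a logarithmic number of slots and a logarithmic loss. For the maximum and spectral norms, large populations and omniscient average-limited attackers, both costs are optimal up to constants. For peak-limited attackers, the proof of Theorem~\ref{thm:lower} applies only with $\eps/\sqrt T$ in place of $\eps$ and with $B\ge64\sqrt{NT}$, so the best error of long protocols remains open in that case. We have also not determined the optimal error in each individual norm at fixed $\eps$, or the benefit of keys hidden from the attackers.

\section*{Appendix}

\subsection{Proof of Theorem~\ref{thm:upper}}

Call $\bc$ \emph{good at level $k$} if $D_{s_k}(\mbar-\bc)\le r_k$. By \eqref{eq:john}, $\mathbf 0$ is good at level $0$. We begin with a lemma on one refinement. In it, $\gamma$ and $\delta$ stand only for the parameters of the schedule.

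\begin{lemma}
\label{lem:step}
Suppose that $D_{s_{k-1}}(\bm_n-\bc)\le r_{k-1}+\delta$ for all $n\in\cH$. Then a refinement of $\bc$ with radius $\rho_k$ and disturbance $|\bxi|\le\gamma$ produces a point that is good at level $k$. Moreover, every point that is good at level $J$ is within $2\delta\Lambda(\gamma,d)$ of $\mbar$.
\end{lemma}
\begin{IEEEproof}
We first check that $D_{\rho_k}(\bm_n-\bc)\le r_k$. For $k>k_0$, this is the hypothesis. For $k\le k_0$, we have $r_{k-1}=0$, so \eqref{eq:john} gives $|\bm_n-\bc|\le s_{k-1}+d\delta=\rho_k$ and $D_{\rho_k}(\bm_n-\bc)=0$.

The new point $\bc'$ satisfies
\[
\mbar-\bc'=\frac1M\sum_{n\in\cH}(\bm_n-\bc-\be_n)-\rho_k\bxi .
\]
The first term has norm at most $r_k$, and the second has Euclidean length at most $\gamma\rho_k=s_k$. Hence $\bc'$ is good.

For the last claim, \eqref{eq:schedule} and $\gamma^{k_0}K\le\gamma\delta$ give
\[
s_{k_0}=\gamma^{k_0}dK+d\delta\sum_{k=1}^{k_0}\gamma^k\le\frac{2\gamma d\delta}{1-\gamma}.
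\]
By \eqref{eq:john}, a point that is good at level $J$ is within $r_J+s_J=\ell\delta+\gamma^\ell s_{k_0}$ of $\mbar$. By \eqref{eq:closed}, this is at most $2\delta\Lambda(\gamma,d)$.
\end{IEEEproof}

\emph{Item (i).} Here $|\bxi_t|\le\gamma$ in every slot. If $\bc_{k-1}$ is good, then Assumption~\ref{as:1}(i) and the Lipschitz property of $D$ give the hypothesis of Lemma~\ref{lem:step}. By induction, $\bc_J$ is good. The slot counts in both items follow from the definition of $J$.

\emph{Item (ii).} By \eqref{eq:budget} and Minkowski's inequality,
\begin{equation}
\sum_{t\le T}|\bxi_t|^2\le\gamma^2T,
\label{eq:xi}
\end{equation}
and this is all we use about the disturbance. Call a slot \emph{clean} if $|\bxi_t|\le3\gamma$. At most $T/9$ slots are not clean. In a clean slot, the disturbance in $(\by,v)$ has length at most $3\sqrt2\gamma\le5\gamma\le1/2$.

Consider a clean slot. If the top entry is good at its level, every honest client votes $1$, and so $v>0$. Thus $v\le0$ implies that the top entry is not good. It is then not $\bc_0$, and it is popped. If $v>0$, some honest client has voted $1$. Honest updates are within $2\delta$ of each other, so all of them satisfy $D_{s_{k-1}}(\bm_n-\bc)\le r_{k-1}+3\delta$. By Lemma~\ref{lem:step} with parameters $(5\gamma,3\delta)$, the new point is good at level $k$.

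Let $\Phi$ be the number of good entries above $\bc_0$ minus the number of other entries above $\bc_0$. Initially $\Phi=0$, always $\Phi\le J$, and a slot changes $\Phi$ by at most one. Each clean slot either raises $\Phi$ or appends a good point to the list. At most $J+T/9$ clean slots can raise $\Phi$. The list therefore contains
\[
n_1\ge T-T/9-(J+T/9)=5T/18
\]
good points and $n_2\le T/9\le\frac25n_1$ other points.

The good points are within $E_0=6\delta\Lambda(5\gamma,d)$ of $\mbar$. The sum of the distances to the list is no larger at $\mhat$ than at $\mbar$, so the triangle inequality gives
\[
n_1\big(\|\mhat-\mbar\|-2E_0\big)-n_2\|\mhat-\mbar\|\le0 .
\]
Hence $\|\mhat-\mbar\|\le\frac{10}3E_0=20\delta\Lambda(5\gamma,d)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\eta=\eps/8$. The hypotheses give $\eps\le1/2$ and $M\eta^2\ge64$. Let $\omega$ collect all the coins of the protocol and all the channel noise. We draw the updates at random, independently of $\omega$, and first describe an attack that ignores \eqref{eq:budget} but satisfies
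\begin{equation}
\E\sum_{t\le T}|\ba_t|^2\le\Big(\eta^2+\frac1M\Big)T\le\frac{\eps^2T}{32}.
\label{eq:energy}
\end{equation}
The actual attackers follow it and fall silent as soon as the next transmission would violate \eqref{eq:budget}. By Markov's inequality, the two runs coincide with probability at least $31/32$. It therefore suffices to prove each error bound with probability at least $3/8$ in the unconstrained run. Averaging then yields fixed updates.

We write $X_{t,n}(\cdot)$ for the encoder of client $n$ in slot $t$, so that $\bx_{t,n}=X_{t,n}(\bm_n)$. It is determined by $\by_1,\dots,\by_{t-1}$ and the coins, and the attackers know it.

\begin{lemma}
\label{lem:hide}
Let the honest updates be conditionally independent copies of $\bm$ given a random variable $\theta$. Suppose that
\begin{equation}
\Var\big(\E[\varphi(\bm)\mid\theta]\big)\le\eta^2\,\E\varphi(\bm)^2
\label{eq:corr}
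\end{equation}
for all bounded real functions $\varphi$. Then some attack satisfying \eqref{eq:energy} makes $\mhat$ independent of $\theta$ and the updates.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the law of $\bm$, and choose
\[
\ba_t=\frac1M\sum_{n\in\cH}\Big(\int X_{t,n}\,d\mu-X_{t,n}(\bm_n)\Big).
\]
By induction on $t$, the encoders and the received signals are functions of $\omega$ alone, and hence so is $\mhat$.

Fix $\omega$ and put $\varphi_n=(X_{1,n},\dots,X_{T,n})$, so that $|\varphi_n|^2\le T$. Split $\varphi_n(\bm_n)-\E\varphi_n$ into $\E[\varphi_n\mid\theta]-\E\varphi_n$ and $\varphi_n(\bm_n)-\E[\varphi_n\mid\theta]$. Applying \eqref{eq:corr} to each coordinate and using convexity, the average of the first parts has mean square at most $\eta^2T$. The second parts are independent and centered given $\theta$. Their average has mean square at most $T/M$ and is orthogonal to the first average. This gives \eqref{eq:energy}.
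\end{IEEEproof}

\begin{lemma}
\label{lem:sign}
In Lemma~\ref{lem:hide}, let $\theta=(i,\zeta)$, where $\zeta$ is a uniform sign independent of $i$, and let $\|\bm\|\le\delta/2$. Suppose that linear functionals $\lambda_i$ of norm one satisfy $\E[\zeta\lambda_i(\bm)\mid\theta]=b\delta/2$ for a constant $b\ge\eta$. Then the updates satisfy Assumption~\ref{as:1}(i)--(ii), and $\|\mhat-\mbar\|\ge b\delta/4$ with probability at least $7/16$.
\end{lemma}
\begin{IEEEproof}
The first claim is immediate. By independence, $\zeta\lambda_i(\mhat)\le0$ with probability at least $1/2$. By Chebyshev's inequality, $\zeta\lambda_i(\mbar)<b\delta/4$ with probability at most $4/(Mb^2)\le1/16$.
\end{IEEEproof}

\emph{Item (i).} Let $q=\lceil4/\eta^2\rceil$, $h=\lfloor\log(p/2)/\log q\rfloor$ and $\Lambda=\Lambda(\eps,\sqrt p)$. Since $q\le\eps^{-11}$ and $p<2q^{h+1}$, we have $\log\sqrt p/\log(1/\eps)\le6(h+1)$. By \eqref{eq:closed} and \eqref{eq:Lambda},
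\begin{equation}
\Lambda\le6h+8,\qquad\Lambda\le2\eps\sqrt p .
\label{eq:Lh}
\end{equation}

Suppose first that $h\le3$, and put $b=\min\{1,\eta\sqrt p\}$, so that $\Lambda\le26b$. Let $i$ be a uniform coordinate and $\bm=\frac\delta2\bu$. Given $(i,\zeta)$, the vector $\bu\in\{-1,1\}^p$ has density $1+\zeta bu_i$ with respect to the uniform law. Its marginal law is uniform, so Bessel's inequality gives
\[
\Var\big(\E[\varphi\mid\theta]\big)=\frac{b^2}p\sum_{j=1}^p(\E\varphi u_j)^2\le\eta^2\E\varphi^2 .
\]
Lemma~\ref{lem:sign}, with $\lambda_i$ the $i$th coordinate, gives an error of at least $b\delta/4\ge\delta\Lambda/104$.

Suppose now that $h\ge4$. For all $p$ and all $q\ge3$, there is a $q$-regular bipartite multigraph with $p$ vertices on each side whose biadjacency matrix has second singular value at most $2\sqrt{q-1}$ \cite{mss}. Identify the left vertices with the coordinates, and map each vertex $v$ to
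\[
\psi(v)=\frac\delta2\big(\min\{\operatorname{dist}(v,j),h\}\big)_{j=1}^p .
\]
Let $\theta$ be a uniform left vertex. Let $\bm=\psi(v)$, where $v$ is the other end of a uniform edge at $\theta$. The singular value bound gives \eqref{eq:corr}, because $4(q-1)/q^2\le\eta^2$.

Every update, and hence $\mbar$, is within $\delta/2$ of $\psi(\theta)$. Also $\|\mbar\|\le\delta h/2\le K$. Thus Assumption~\ref{as:1}(i)--(ii) holds.

Two left vertices at distance at least $h$ have images at distance at least $\delta h/2$. For a fixed $\bc$, the left vertices $j$ with $\|\psi(j)-\bc\|<\delta h/4$ are therefore within distance $h-1$ of each other, and there are at most $q^h\le p/2$ of them. By Lemma~\ref{lem:hide}, $\mhat$ is independent of $\theta$. So with probability at least $1/2$,
\[
\|\mhat-\mbar\|\ge\frac{\delta h}4-\frac\delta2\ge\frac{\delta h}8\ge\frac{\delta\Lambda}{64},
\]
where the last step uses \eqref{eq:Lh}.

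\emph{Item (ii).} Here the attackers let the CS learn most coordinates and hide a smaller set in each slot. Put
\[
\kappa=6p^{-1/T}<1,\qquad
\Delta=\min\Big\{\frac K{2T},\ \frac{\eps\delta p^{1/(2T)}}{400}\Big\}.
\]
Let $\nu$ be the law on $[0,T\Delta]$ with density proportional to $e^{-x/\Delta}$. This density is at least $e^{-T}/(T\Delta)$. If $g$ is $C^1$ and $g(0)=0$, integration by parts gives $\int g^2d\nu\le2\Delta\int gg'\,d\nu$. By the Cauchy--Schwarz inequality, every $C^1$ function $g$ thus satisfies
\begin{equation}
\Var_\nu(g)\le4\Delta^2\int (g')^2\,d\nu .
\label{eq:poincare}
\end{equation}
By the Efron--Stein inequality, the same bound holds for products of $\nu$, with the sum of the squared partial derivatives on the right.

Draw $\bth$ from $\nu^{\otimes p}$ and let $\bm_n=\bth+\bu_n$. All coordinates of all the $\bu_n$ are independent, with density $\phi(u)=\frac2\delta\cos^2(\pi u/\delta)$ on $[-\delta/2,\delta/2]$. Assumption~\ref{as:1}(i)--(ii) holds, since $T\Delta\le K/2$.

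Let $A_0=\{1,\dots,p\}$, and form $A_t$ by keeping each element of $A_{t-1}$ independently with probability $\kappa$. Let $\bth^t$ agree with $\bth$ outside $A_t$ and have fresh independent coordinates with law $\nu$ on $A_t$. With $\bu$ an independent copy of $\bu_n$, define
\begin{align*}
G_t(\bv)&=\frac1M\sum_{n\in\cH}\E_{\bu}X_{t,n}(\bv+\bu),\\
\ba_t&=G_t(\bth^t)-\frac1M\sum_{n\in\cH}X_{t,n}(\bm_n).
\end{align*}
Then $\by_t=G_t(\bth^t)+\bz_t$. Let $\cF_t$ be generated by $\omega$, $A_1,\dots,A_t$ and $\bth^1,\dots,\bth^t$. By induction, $X_{t,n}$ is $\cF_{t-1}$-measurable and $\mhat$ is $\cF_T$-measurable. The $\bu_n$ are independent of $(\bth,\cF_T)$. Because the sets are nested, none of $\bth^1,\dots,\bth^t$ uses the coordinates of $\bth$ in $A_t$. Given $\cF_t$, these coordinates are therefore still independent with law $\nu$.

Let $P_t=\frac1M\sum_{n\in\cH}\E|X_{t,n}(\bm_n)|^2$, so that $\sum_tP_t\le T$. Conditioning on $(\bth,\cF_T)$ gives
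\begin{equation}
\E|\ba_t|^2\le\E|G_t(\bth^t)-G_t(\bth)|^2+P_t/M .
\label{eq:split}
\end{equation}
The density $\phi$ is $C^1$ on $\R$, and its score $S=\phi'/\phi$ has mean zero and variance $4\pi^2/\delta^2$. The encoders are bounded, so $G_t$ is $C^1$ and
\[
\partial_j\E_\bu X_{t,n}(\bv+\bu)=-\E_\bu[X_{t,n}(\bv+\bu)S(u_j)].
\]
The variables $S(u_j)$ are orthogonal. Bessel's inequality and convexity give
\[
\E\sum_{j=1}^p|\partial_jG_t(\bth)|^2\le\frac{4\pi^2}{\delta^2}P_t .
\]
Condition on $\cF_{t-1}$, on $A_t$ and on the coordinates of $\bth$ outside $A_t$. The restrictions of $\bth$ and $\bth^t$ to $A_t$ are then independent with the same product law. By \eqref{eq:poincare},
\begin{align*}
\E|G_t(\bth^t)-G_t(\bth)|^2&\le8\Delta^2\,\E\sum_{j\in A_t}|\partial_jG_t(\bth)|^2\\
&\le\frac{32\pi^2\kappa\Delta^2}{\delta^2}P_t\le\eta^2P_t .
\end{align*}
The second step holds because, given $(\cF_{t-1},\bth)$, each $j$ lies in $A_t$ with probability at most $\kappa$. The third uses $192\pi^2/400^2<1/64$. Together with \eqref{eq:split}, this proves \eqref{eq:energy}.

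Finally, condition on $\cF_T$ and all the $\bu_n$. For $j\in A_T$, the $j$th coordinate of $\mbar-\mhat$ is $\theta_j$ minus a constant. At least half of $[0,T\Delta]$ is at distance $T\Delta/4$ or more from that constant. Each such coordinate thus has error at least $T\Delta/4$ with probability at least $e^{-T}/2$, independently of the others. Since $|A_T|$ is binomial with parameters $p$ and $\kappa^T$,
\[
\Pr\Big(\|\mhat-\mbar\|<\frac{T\Delta}4\Big)\le\Big(1-\frac{\kappa^Te^{-T}}2\Big)^p\le e^{-(6/e)^T/2}\le\frac1e .
\]
This proves (ii). For the spectral norm, place the updates of (i) and (ii) on the diagonal, and note that the spectral norm of a matrix is at least the modulus of each diagonal entry.

\emph{Item (iii).} We use the characterization of Lindenstrauss and Pe\l czy\'nski \cite{lp}, \cite[Ch.~2]{pisier}: $d$ is the least constant $C$ such that
\[
\sum_i\Big\|\sum_jU_{ij}\bv_j\Big\|^2\le C^2\sum_j\|\bv_j\|^2
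\]
for all orthogonal matrices $U$ of any size and all vectors $\bv_j$. We can therefore choose $U$, $\bv_j$ and $\bw_i=\sum_jU_{ij}\bv_j$ so that $\sum_j\|\bv_j\|^2=1$ and $\sum_i\|\bw_i\|^2=d_0^2$, with $d_0\ge\max\{1,d/2\}$. Discard the zero vectors. What remains of $U$ has operator norm at most one. Define the probability weights $\alpha_i=\|\bw_i\|^2/d_0^2$ and $\beta_j=\|\bv_j\|^2$, and let $\eps_0=8\min_{i,j}\sqrt{\alpha_i\beta_j}$.

Draw $i$ with weights $\alpha_i$. Given $\theta=(i,\zeta)$, draw $j$ with weights $\beta_j$ and then a sign $\chi$ with mean $\zeta\eta U_{ij}/\sqrt{\alpha_i\beta_j}$, which lies in $[-1,1]$. Put $\bm=\frac\delta2\chi\bv_j/\|\bv_j\|$. Marginally, $\chi$ is uniform and independent of $j$.

For a function $\varphi(j,\chi)$, let $\varphi_j=\frac12(\varphi(j,1)-\varphi(j,-1))$. Then
\[
\E[\varphi\mid\theta]-\E\varphi=\frac{\zeta\eta}{\sqrt{\alpha_i}}\sum_jU_{ij}\sqrt{\beta_j}\,\varphi_j .
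\]
Its mean square is at most $\eta^2\sum_j\beta_j\varphi_j^2\le\eta^2\E\varphi^2$, which proves \eqref{eq:corr}. The same formula gives $\E[\bm\mid\theta]=\frac\delta2\zeta\eta\bw_i/\sqrt{\alpha_i}$, a vector of norm $\eta d_0\delta/2$. Apply Lemma~\ref{lem:sign} with $b=\eta d_0$ and with $\lambda_i$ chosen so that $\lambda_i(\bw_i)=\|\bw_i\|$. The error is at least $\eta d_0\delta/4\ge\eps d\delta/64$.

\subsection{Proof of Theorem~\ref{thm:train}}

\emph{Item (i).} Given a point $\bw$ and an estimate $\bg$ of $f'(\bw)$, choose $\bv$ with $\|\bv\|_*=1$ and $\langle\bg,\bv\rangle=\|\bg\|$. The \emph{successor} of $(\bw,\bg)$ is $\bw^+=\bw-\|\bg\|\bv/L$. If $\|\bg-f'(\bw)\|\le E$, smoothness gives
\[
f(\bw^+)\le f(\bw)-\frac{\|\bg\|(\|\bg\|-2E)}{2L}.
\]
Take $R$ such steps from $\mathbf 0$. The total decrease is at most $F$, so some step has $\|\bg\|\le2E+\sqrt{2LF/R}$. The CS returns the point with the smallest $\|\bg\|$, which proves (i).

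\emph{Item (ii).} Use Algorithm~\ref{alg:avg} with $6\gamma$ in place of $\gamma$. Let $T$ be its number of slots, and let $E=20\delta\Lambda(30\gamma,d)$. The CS keeps a public stack of pairs $(\bw,\bg)$, initially empty. In round $j$, an entry pushed in round $j_0$ has \emph{age} $a=j-j_0$. Its \emph{error} is $\|\bg-f'(\bw)\|$.

A round has $2T$ slots. In the first $T$, Algorithm~\ref{alg:avg} estimates the gradient at the successor of the top entry, or at $\mathbf 0$ if the stack is empty. In each of the other $T$, client $n$ sends $1$ if every entry on the stack satisfies
\begin{equation}
\|\bg-f_n'(\bw)\|\le E+\delta+2\delta\lfloor\log_2a\rfloor,
\label{eq:vote}
\end{equation}
and it sends $-1$ otherwise. If the average received vote is positive, the CS pushes the new pair. Otherwise it pops the top entry, if there is one.

The total disturbance energy is at most $2TR\gamma^2$. Call a round \emph{clean} if its disturbance energy is at most $32T\gamma^2$. At most $R/16$ rounds are not clean. In a clean round, \eqref{eq:xi} holds with $6\gamma$, so the new pair has error at most $E$. The average vote is disturbed by less than one, so a unanimous vote is read correctly.

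Call round $j$ \emph{tainted} if more than a quarter of the rounds in some interval ending at $j$ are not clean. Select such an interval for the last tainted round, then one for the last tainted round before that interval, and so on. These intervals are disjoint and cover all tainted rounds. Hence at most $R/4$ rounds are tainted. An untainted round is clean.

We claim that in an untainted round $j$, every entry on the stack has error at most $E+2\delta\lfloor\log_2a\rfloor$. Suppose that an entry pushed in round $j_0=j-a$ has a larger error. Then round $j_0$ was not clean. At each age $a'\le\lfloor a/2\rfloor$ we have $\lfloor\log_2a'\rfloor\le\lfloor\log_2a\rfloor-1$, so the entry violated \eqref{eq:vote} for every honest client. Every clean round among $j_0+1,\dots,j_0+\lfloor a/2\rfloor$ was therefore a pop. The entry survived these rounds, so at least half of them were pushes and were not clean. The interval $[j_0,j]$ thus contains at least $1+\frac12\lfloor a/2\rfloor>(a+1)/4$ rounds that are not clean. This contradicts the choice of $j$ and proves the claim.

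By the claim, all honest clients vote $1$ in an untainted round, and the CS pushes. Just after the last untainted round, every entry has error at most $E+2\delta\log_2R$. Each tainted round, earlier or later, removes at most one entry. At least $3R/4-R/4=R/2$ of these entries therefore remain at the bottom of the final stack. They form a chain of successors starting from $\mathbf 0$. The argument of (i), applied to the bottom $\lceil R/2\rceil$ entries, gives the stated bound.

\emph{Item (iii).} Take the updates of Theorem~\ref{thm:lower}(i), with $K/2$ in place of $K$. Let $H(0)=0$, and let $H'(x)$ be $Lx$ clipped to $[-K/2,K/2]$. Define
\[
f_n(\bw)=\sum_{j=1}^pH(w_j)-\langle\bm_n,\bw\rangle .
\]
Then $f'(\bw)=(H'(w_j))_j-\mbar$. Thus $\|f'\|\le K$, $\|f_n'-f'\|\le\delta$, and $f'$ is $L$-Lipschitz from $\ell_1$ to $\ell_\infty$. Also $f(\mathbf 0)-\inf f=|\mbar|^2/(2L)\le F$, so Assumption~\ref{as:2} holds. On these losses, a training protocol is an aggregation protocol with output $\mhat=(H'(\hat w_j))_j$ and error $\|\mhat-\mbar\|=\|f'(\hat\bw)\|$. Theorem~\ref{thm:lower}(i) now gives the result.

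\end{document}
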